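# Exact spline solutions of gradient total-variation regularized problems in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery of an image from $m$ linear measurements by minimizing its isotropic total variation plus an arbitrary data term. The theorem of Flinth and Weiss, which describes a solution by finitely many knots, leaves this case open. Later representer theorems give a combination of at most $m$ indicator functions, but of sets ranging over an infinite dimensional family. We first show that, for measurement functions that are piecewise polynomial on a shape-regular mesh of $n$ triangles, some solution is piecewise constant and jumps along splines with $O(mn)$ knots in total. For pixel measurements these splines consist of circular arcs and segments. We then show that the order $mn$ cannot be lowered. For pixel measurements, the bound also yields an exact finite dimensional program and a regularization path with finitely many breakpoints.

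## 1 Introduction

Suppose that a function $u$, in a vector space $\mathcal B$, is known only through a degraded version $b$ of $m$ linear measurements $Au=(\langle a_i,u\rangle)_{i\le m}$. A standard estimate of $u$ is obtained by solving
$$\inf_{u\in\mathcal B}\ f_b(Au)+\|Lu\|_{TV},\tag{1}$$
where $f_b:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ measures the fit to the data and $L$ takes values in a space of measures.

In the model case of a scalar operator $L$ mapping onto the measures, the main theorem of Flinth and Weiss [13], which extends [12, 21], provides a solution
$$\hat u=u_K+\sum_{k=1}^p d_kL^+\delta_{x_k},\qquad u_K\in\ker L,\quad p\le m-\dim A(\ker L).$$
Here $L^+$ is a right inverse of $L$. This statement bounds the number of atoms. It also shows that, up to the kernel, finitely many knots and weights describe the solution *exactly*.

The most common regularizer in imaging is the gradient on $BV(]0,1[^2)$, which [13] singles out as an uncovered case. Boyer et al. [3] and Bredies and Carioni [4] extended the bound on the number of atoms to it. Their atoms are indicators of simple sets of finite perimeter. Such sets have infinitely many degrees of freedom, so these theorems give no knots and no finite description. The purpose of this paper is to provide both.

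**Contributions and related works.** We treat measurement functions that are piecewise polynomial, possibly discontinuous, on a mesh of $n$ triangles. Theorem 1 shows that every level line of every solution is a spline with a bounded number of pieces per triangle, and that some solution has $O(mn)$ pieces in all. The constant depends only on the degree and on the smallest angle of the mesh. No genericity, non-degeneracy or convexity of $f_b$ is assumed. Theorem 2 gives a matching lower bound.

The closest results are [3, 4] and their refinements. The faces of the total variation ball are studied in [9, 11]. Stability of sparse solutions is proved in [5, 9] under non-degeneracy conditions, and [8] approximates the atoms by polygons. Finite descriptions are known for denoising with the $\ell^1$ anisotropy [17] and for Cheeger sets of convex polygons [16]. We know of no earlier bound on the number of knots for isotropic inverse problems.

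It is well known that level lines solve a prescribed curvature equation, see [6]. That equation cannot bound the number of pieces. For instance, if the prescribed curvature is $1$ on one side of a line and $-1$ on the other, it has solutions that weave across the line in arbitrarily short arcs. Optimality does not exclude such behavior in general either, as Fuller's chattering example shows [14].

Our main step is to exclude it here, uniformly in the data. We use a second variation with a term concentrated at the crossings. Such a term appears in the work of Monneau and G. S. Weiss on an unstable free boundary problem [20], and second order conditions are a classical way to bound switchings in optimal control [1]. A related counting problem for shortest paths through weighted regions is treated in [19].

## 2 Main results

### 2.1 Notation

Throughout, $\Omega\subset\mathbb R^2$ is an open rectangle, $\mathcal B=BV(\Omega)$, and $L=D$ is the distributional gradient. The norm $\|Du\|_{TV}=|Du|(\Omega)$ is taken with respect to the Euclidean norm of $\mathbb R^2$. We write $P(E;U)$ for the perimeter of $E$ in $U$ and set $P(E)=P(E;\Omega)$. Sets are identified up to null sets. See [2] for background. Finally,
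$$\overline m=\operatorname{rank}A-\dim A(\ker D)\le m .$$

### 2.2 Assumptions

**Assumption 1 (mesh).** $\mathcal T$ is a conforming triangulation of $\overline\Omega$ into $n$ closed triangles, all of whose angles are at least $\theta>0$.

The triangles may have very different sizes.

**Assumption 2 (measurements).** We have $(Au)_i=\int_\Omega a_iu$, where $a_i$ is a polynomial of degree at most $r$ inside each triangle.

No continuity across the edges is required.

**Assumption 3 (solvability).** The infimum in (1) is finite and attained.

Let $\eta\in\operatorname{span}(a_1,\dots,a_m)$. A *piece* is one of the following:

- an open segment contained in an edge of the mesh;
- a connected real-analytic curve inside a triangle, whose signed curvature equals $\eta$ at each of its points.

We call $E\subset\Omega$ an *$\eta$-spline set* if $\partial E\cap\Omega$ is an embedded $C^{1,1}$ curve, possibly empty or disconnected, made of finitely many pieces and of their endpoints in $\Omega$. The curve is oriented with $E$ on its left. The endpoints of the pieces are the *knots*. Given $\eta$, a piece is determined by its type, one point, one tangent direction and its length.

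### 2.3 Structure of the solutions

**Theorem 1.** *There is a constant $C=C(\theta,r)$ with the following property. Under Assumptions 1–3, there is $\eta\in\operatorname{span}(a_i)$ such that problem (1) has a solution*
$$\hat u=u_K+\sum_{k=1}^pd_k\mathbf 1_{E_k},\qquad p\le\overline m,$$
*where $u_K$ is constant, $d_k>0$, and $E_1\supset\dots\supset E_p$ are $\eta$-spline sets, each with at most $C$ pieces in any triangle. In particular, $\hat u$ is described by at most $C\,\overline m\,n$ pieces.*

*Moreover, every solution $\bar u$ admits an $\eta$ for which all the sets $\{\bar u>t\}$ are $\eta$-spline sets with at most $C$ pieces in any triangle.*

The proof has three steps. The first two use known ideas [3, 4, 6, 11]. The third contains the new argument and is completed in Section 3.1.

*Proof.* **Step 1: a certificate.** Let $\bar u$ be a solution. The formula $N(w)=\inf\{\|Dv\|_{TV}:Av=w\}$ defines a seminorm on $\operatorname{ran}A$, and optimality gives $N(A\bar u)=\|D\bar u\|_{TV}$. By the Hahn–Banach theorem, there is $q\in\mathbb R^m$ with $\langle q,\cdot\rangle\le N$ on $\operatorname{ran}A$ and with equality at $A\bar u$. The function $\eta=\sum_iq_ia_i$ therefore satisfies
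$$\int_\Omega\eta v\le\|Dv\|_{TV}\qquad\text{for all }v\in BV(\Omega),\tag{2}$$
with equality for $\bar u$. In particular $\int_\Omega\eta=0$. We call a set $E$ *calibrated* if $\int_E\eta=P(E)$.

**Step 2: finitely many levels.** Put $F_t=\{\bar u>t\}$, so that $\bar u=\int_{\mathbb R}(\mathbf 1_{F_t}-\mathbf 1_{t<0})\,dt$. The coarea formula gives
$$\int_{\mathbb R}\Big(P(F_t)-\int_{F_t}\eta\Big)dt=0 .$$
By (2), almost every $F_t$ is calibrated. Approaching $t$ from above and using the lower semicontinuity of $P$, we see that every $F_t$ is calibrated.

Let $H$ be $A$ followed by the quotient map onto $\operatorname{ran}A/A(\ker D)$, a space of dimension $\overline m$. The vector $H\bar u=\int H\mathbf 1_{F_t}\,dt$ belongs to the convex cone generated by the $H\mathbf 1_{F_t}$. Indeed, a linear form that is nonnegative on the cone and nonpositive at the integral vanishes on almost all of these vectors, so the claim follows by separation and induction on the dimension.

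Carathéodory's theorem now gives $H\bar u=\sum_{k\le p}d_kH\mathbf 1_{F_{t_k}}$ with $p\le\overline m$, $d_k>0$ and $t_1<\dots<t_p$. Set $E_k=F_{t_k}$ and choose $u_K$ so that $A\hat u=A\bar u$. Then
$$\|D\hat u\|_{TV}\le\sum_kd_kP(E_k)=\int\eta\hat u=\int\eta\bar u=\|D\bar u\|_{TV},$$
so $\hat u$ is a solution.

**Step 3: finitely many knots.** It remains to apply the next proposition to the sets $F_t$. ∎

**Proposition 1.** *Let $\mathcal T$ satisfy Assumption 1. Let $\eta$ be a polynomial of degree at most $r$ inside each triangle, and suppose that (2) holds. Then every calibrated set is an $\eta$-spline set with at most $C(\theta,r)$ pieces in any triangle.*

By analogy with [13], one might hope for $O(m)$ knots, or at least $O(m+n)$. This fails already for pixel measurements.

**Theorem 2.** *Divide $\Omega=]0,N[\times]-2,2[$ into $4N$ unit pixels, hence into $n=8N$ right isosceles triangles. For every integer $m$ with $2\le m\le N/3+1$, there are $m$ pixelwise constant measurement functions and a vector $b$ with the following property. The problem*
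$$\min\{\|Du\|_{TV}:Au=b\}$$
*has solutions, and the jump set of any solution with finitely many values cannot be decomposed into fewer than $(m-1)n/8$ analytic arcs and finitely many points.*

*If the measurements are instead the $4N$ pixel averages, the same conclusion holds with $N\lfloor N/3\rfloor$ arcs.*

#### 2.3.1 Example 1: pixel measurements

Let each $a_i$ be constant on the squares of a grid. This covers total variation interpolation [15], as well as any discrete blur, mask or sampling pattern applied to the pixel averages. Here $r=0$ and $\theta=\pi/4$, so $C$ is an absolute constant.

The level lines are $C^1$ chains of circular arcs and segments, and all the arcs inside a given pixel have the same radius. For the interpolation of an image with $m$ pixels, Theorems 1 and 2 show that the worst-case number of arcs has order exactly $m^2$.

#### 2.3.2 Example 2: finite elements and spline kernels

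For $r=1$, the curvature of a piece is an affine function of the position. The pieces are therefore arcs of Euler elasticae, circles or lines. Larger values of $r$ cover higher order finite elements and sampling by tensor-product B-splines on a regular grid.

#### 2.3.3 Uncovered cases

The proof is planar, and we claim nothing in dimension three or higher. The constant also degenerates as $\theta\to0$. We do not know whether a bound depending only on $m$, $n$ and $r$ holds for arbitrarily thin triangles.

### 2.4 Finite dimensional resolution

Since the bound in Theorem 1 does not depend on the data, a single finite dimensional family of sets suffices for all problems on a given mesh.

**Proposition 2.** *Let $r=0$. There is a semialgebraic family $(E_\xi)_{\xi\in\Xi}$ of subsets of $\Omega$, depending only on the mesh and having $O_\theta(n)$ parameters, with the following properties.*

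1. *Under Assumptions 1–3, problem (1) has the same value as*
$$\min_{c\in\mathbb R,\ d_k\ge0,\ \xi_k\in\Xi}\ f_b\Big(cA\mathbf 1+\sum_{k=1}^{\overline m}d_kA\mathbf 1_{E_{\xi_k}}\Big)+\sum_{k=1}^{\overline m}d_kP(E_{\xi_k}),\tag{3}$$
*and every minimizer of (3) yields an exact solution of (1).*
2. *Suppose that $(b,w)\mapsto f_b(w)$ is semialgebraic on its domain and that Assumption 3 holds for all $b$ in a semialgebraic set $B$. Then $B$ splits into finitely many analytic cells, on each of which a minimizer of (3) can be chosen analytically in $b$.*

The parameter $b$ may include a regularization weight. For the data term $\frac\lambda2\|w-w_0\|_2^2$, we obtain a solution path over $\lambda\in]0,\infty[$ whose gray levels and circles vary analytically outside finitely many breakpoints. The program (3) is not convex, and we make no claim about the cost of solving it.

## 3 Proofs

### 3.1 Structure of solutions

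We prove Proposition 1. In this subsection, $c$ and $C$ denote positive constants that depend only on $\theta$ and $r$. We first bound the certificate with the bubble function argument of finite element analysis [22].

**Lemma 1.** *Inside a triangle $T$ of diameter $h$, we have $h|\eta|+h^2|\nabla\eta|\le C$.*

*Proof.* Let $\chi$ be the product of the barycentric coordinates of $T$, extended by zero. Taking $v=\chi\eta$ in (2) gives $\int_T\chi\eta^2\le\int_T|\nabla(\chi\eta)|$. All norms on the polynomials of degree at most $r$ on a reference triangle are equivalent. By the angle condition, this yields
$$ch^2\|\eta\|_{L^\infty(T)}^2\le Ch\|\eta\|_{L^\infty(T)}\quad\text{and}\quad\|\nabla\eta\|_{L^\infty(T)}\le Ch^{-1}\|\eta\|_{L^\infty(T)}.\qquad∎$$

Let $E$ be calibrated. Extend $E$, $\eta$ and $\mathcal T$ to the plane by repeated reflections in the sides of $\Omega$. The extended mesh is conforming and has the same angles, and Lemma 1 holds on all its triangles.

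**Lemma 2.** *If $B$ is an open ball and $E\triangle F\Subset B$, then*
$$P(E;B)\le P(F;B)+\int\eta\,(\mathbf 1_E-\mathbf 1_F).\tag{4}$$
*The boundary of $E$ is an embedded $C^{1,1}$ curve without endpoints, with $E$ locally on one side. Its curvature is at most $\Lambda$ in absolute value on any open set where $|\eta|\le\Lambda$. Inside each triangle, it is analytic and has curvature $\eta$.*

*Proof.* Let $U\supset B$ be an open rectangle tiled by copies $\Omega_j$ of $\Omega$. By (2),
$$P(F;U)\ge\sum_jP(F;\Omega_j)\ge\int_{F\cap U}\eta .$$
For $F=E$ both inequalities are equalities, because $E$ is calibrated and its two traces agree on each line of reflection. Subtracting gives (4).

We now use the regularity theorem for almost minimal sets [18, Theorem 21.8 and Chapters 26–28]. It states that a planar set satisfying $P(E;B)\le P(F;B)+\Lambda|E\triangle F|$ for all local perturbations $F$ is, near each boundary point and up to a null set, the subgraph of a $C^1$ function $g$ in suitable coordinates.

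Perturbing $g$ in (4) gives
$$\Big|\int\frac{g'\phi'}{\sqrt{1+g'^2}}\Big|\le\Lambda\int|\phi|$$
for all test functions $\phi$, which is the curvature bound. Inside a triangle, the same variation gives $-g''=(1+g'^2)^{3/2}\eta(x,g)$. Solutions of this equation are analytic. ∎

The next lemma is the core of the argument. It limits the number of times that a minimizing curve can leave an edge and return to it.

**Lemma 3.** *Let $\Lambda>0$ and $\alpha<\beta$ satisfy $\Lambda(\beta-\alpha)^2\le\frac1{100}$, and consider the rhombus*
$$R=\{(x,y):|y|\le\tan\theta\cdot\min(x-\alpha,\beta-x)\}.$$
*Suppose that on each of the halves $R\cap\{\pm y>0\}$, the function $\eta$ is a polynomial of degree at most $r$ with $|\partial_y\eta|\le\Lambda$. Let $g\in C^1([\alpha,\beta])$ vanish at $\alpha$ and $\beta$ and satisfy $|g'|\le\min(\frac1{100},\frac12\tan\theta)$. Define*
$$\mathcal E(g)=\int_\alpha^\beta\Big(\sqrt{1+g'^2}-\int_0^{g(x)}\eta(x,y)\,dy\Big)dx .$$
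*Assume that for every Lipschitz $\phi$ vanishing at $\alpha$ and $\beta$, we have $\mathcal E(g+t\phi)\ge\mathcal E(g)$ for small $|t|$. Then $\{g\ne0\}$ has at most $K_r$ components, where $K_r$ depends only on $r$.*

*Proof.* We call these components *bumps*. Define the polynomials
$$G_+(x)=\eta(x,0^+),\qquad G_-(x)=-\eta(x,0^-).$$

**Step 1: a single bump.** Consider a bump $]x_0,x_1[$ of length $\ell$. Let $G=G_+$ if $g>0$ on it, and $G=G_-$ otherwise. The function $v=|g|$ satisfies the Euler–Lagrange equation
$$-v''=\omega\,(G+e),\qquad 1\le\omega\le1.001,\qquad|e|\le\Lambda v,$$
where $\omega=(1+g'^2)^{3/2}$.

Let $V=\max v>0$ and $M=\max(0,\max G)$, with maxima taken over $[x_0,x_1]$. Since $v$ vanishes at both ends, $V\le1.001(M+\Lambda V)\ell^2/8$. It follows that $\Lambda V\le M/500$. Thus $M>0$ and $-v''\le1.01M$. The identity
$$v'(x_0)=\int_{x_0}^{x_1}\frac{x_1-x}{\ell}\,(-v'')\,dx$$
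and its analogue at $x_1$ give
$$|g'(x_0)|,\ |g'(x_1)|\le0.51\,M\ell .\tag{5}$$

If $G\ge0$ on the bump, both slopes are nonzero. Indeed, in this case $v''\le1.001\Lambda V$, so a zero slope at either end would give $V\le1.001\Lambda V\ell^2/2<V$.

**Step 2: chains of bumps.** Cut $]\alpha,\beta[$ at the zeros of those polynomials among $G_\pm,G_\pm'$ that are not identically zero. There are at most $4r$ cuts, so at most $4r$ bumps contain one. Every other bump lies in one of at most $4r+1$ open intervals $I$. On such an interval, each of $G_\pm$ is monotone, and is either positive throughout or nonpositive throughout.

Suppose that $I$ contains $k\ge2$ distinct bumps. By Step 1, the polynomial attached to any bump in $I$ is positive on $I$, and the end slopes of that bump are nonzero. Hence the leftmost of the $k$ bumps is immediately followed by a bump of the opposite sign. This can be repeated, without leaving $I$, as long as the rightmost one has not been reached.

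We thus obtain $k$ adjacent bumps $]x_{j-1},x_j[\subset I$, $1\le j\le k$, with alternating signs. In particular, both $G_+$ and $G_-$ are positive on $I$. Let $\ell_j$, $G_j$ and $M_j$ be the length, the polynomial and the maximum attached to the $j$-th bump. It remains to bound $k$.

**Step 3: the second variation.** Write
$$\int_0^y\eta(x,s)\,ds=\tfrac12(G_++G_-)|y|+\tfrac12(G_+-G_-)y+W(x,y).$$
The function $W(x,\cdot)$ is $C^1$, and its derivative is $\Lambda$-Lipschitz.

Fix $1\le j<k$ and $x^*\in]x_j,x_k]$. Let $\phi$ be the hat function with support $[x_{j-1},x^*]$ and $\phi(x_j)=1$. For small $t>0$, the graphs of $g\pm t\phi$ stay in $R$, and
$$|g+t\phi|+|g-t\phi|-2|g|=2(t\phi-|g|)_+ .$$
Since the second derivative of $s\mapsto\sqrt{1+s^2}$ is at most $1$,
$$0\le\mathcal E(g+t\phi)+\mathcal E(g-t\phi)-2\mathcal E(g)\le t^2\int(\phi'^2+\Lambda\phi^2)-\int(G_++G_-)(t\phi-|g|)_+ .$$
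The last integrand is nonnegative. Divide by $t^2$, substitute $x=x_j+t\xi$ in the last integral, and apply Fatou's lemma. Using also $\Lambda\int\phi^2\le\frac1{100}\int\phi'^2$, we get
$$\frac{(G_++G_-)(x_j)}{|g'(x_j)|}\le1.01\Big(\frac1{\ell_j}+\frac1{x^*-x_j}\Big).$$
Applying (5) to the two bumps that meet at $x_j$ yields
$$\frac{G_j(x_j)}{M_j}\,\frac1{\ell_j}+\frac{G_{j+1}(x_j)}{M_{j+1}}\,\frac1{\ell_{j+1}}\le\frac35\Big(\frac1{\ell_j}+\frac1{x^*-x_j}\Big).\tag{6}$$

**Step 4: counting.** Suppose first that one of $G_\pm$ is nondecreasing on $I$ and the other is nonincreasing. If $k\ge3$, there is $j\in\{1,2\}$ with $G_j(x_j)=M_j$ and $G_{j+1}(x_j)=M_{j+1}$. This contradicts (6) with $x^*=x_{j+1}$. Hence $k\le2$.

Otherwise, reversing the $x$-axis if necessary, both polynomials are nondecreasing, so $G_j(x_j)=M_j$ for all $j$. Taking $x^*=x_k$ in (6) gives $x_k-x_j\le\frac32\ell_j$, that is,
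$$x_k-x_j\le\tfrac35(x_k-x_{j-1})\qquad(1\le j<k).$$
Therefore $\ell_k\le(3/5)^{k-1}(x_k-x_0)$.

For $j=k-1$, inequality (6) also gives $G_k(x_{k-1})\le\frac35M_k$. On the other hand, $M_k=G_k(x_k)$ is the maximum of $|G_k|$ on $[x_0,x_k]$. Markov's inequality for polynomials gives $|G_k'|\le2r^2M_k/(x_k-x_0)$ on this interval. Consequently
$$\tfrac25M_k\le G_k(x_k)-G_k(x_{k-1})\le2r^2\big(\tfrac35\big)^{k-1}M_k .$$
Thus $(5/3)^{k-1}\le5r^2$, which bounds $k$ in terms of $r$. ∎

*Proof of Proposition 1.* Fix a triangle $T$ of diameter $h$. Replacing $E$ by $E/h$ and $\eta$ by $h\eta(h\,\cdot)$ preserves (4), so we may assume that $h=1$.

By the angle condition, the triangles of the extended mesh that meet $T$ have diameters between $c$ and $C$. Their union contains the $\rho$-neighborhood $U$ of $T$, for some $\rho=\rho(\theta)\in]0,1]$. By Lemma 1, both $|\eta|$ and $|\nabla\eta|$ are at most $\Lambda=\Lambda(\theta,r)$ inside these triangles.

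For a ball $B_s\Subset U$ of radius $s$, comparing $E$ with $E\setminus B_s$ in (4) gives $P(E;B_s)\le2\pi s+\Lambda\pi s^2$. Hence $\partial E$ has length at most $C$ in the $\rho/2$-neighborhood of $T$.

Choose $\delta=\delta(\theta,r)\in]0,\rho/4[$ so small that
$$2\Lambda\delta<1,\qquad\tan(2\Lambda\delta)\le\min\big(\tfrac1{100},\tfrac12\tan\theta\big),\qquad4\Lambda\delta^2\le\tfrac1{100}.$$
By Lemma 2, each point of $\partial E\cap T$ is the midpoint of an arc of $\partial E$ of length $2\delta$, along which the tangent turns by at most $2\Lambda\delta$.

Take a maximal family of points of $\partial E\cap T$ whose mutual distances along $\partial E$ are at least $\delta$. The open arcs of length $\delta$ centered at these points are disjoint, so there are at most $C/\delta$ points. The closed arcs of length $2\delta$ centered at them cover $\partial E\cap T$.

Let $\gamma$ be one of these closed arcs and let $e$ be an edge of $T$. We claim that $\gamma\cap e$ has at most $K_r+1$ components. We may assume that it contains two points. By Rolle's theorem, some tangent of $\gamma$ is parallel to $e$, so all its tangents make an angle at most $2\Lambda\delta$ with $e$.

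Place $e$ on the $x$-axis. The part of $\gamma$ between its first and last contacts with $e$ is then the graph of a function $g$ over a segment $[\alpha,\beta]\subset e$, with $\beta-\alpha\le2\delta$. We orient the $y$-axis so that $E$ lies locally below this graph.

The two triangles adjacent to $e$ have angles at least $\theta$, so each contains one half of the rhombus $R$ of Lemma 3. This remains true if $\alpha$ or $\beta$ is a vertex of the mesh. Since $\partial E$ is embedded, a small perturbation of the graph meets no other part of $\partial E$, and (4) gives the minimality required in Lemma 3. The claim follows.

The set $\gamma\cap\partial T$ thus has at most $3(K_r+1)$ components, and $\gamma\cap\operatorname{int}T$ has at most $3K_r+4$. Summing over the covering arcs, $\partial E$ has at most $C$ components on each edge of $T$ and in its interior. Those on the edges are points or segments, and those in the interior are pieces by Lemma 2. ∎

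### 3.2 Optimality of the bound

*Proof of Theorem 2.* We construct a certificate whose calibrated curves are the vertical translates of a single spline with $N$ arcs. We then force many translates to be present.

**Step 1: the curves.** Let $\varepsilon=N^{-4}$. Let $s$ be the piecewise affine function on $[0,N]$ with $s(j)=\varepsilon j(N-j)$ at the integers. Its $N$ slopes are distinct, and
$$\varepsilon\operatorname{dist}(x,\mathbb Z)\le s(x)\le\frac1{4N^2}.$$
Put $c=\sqrt{1-s^2}$ and $g(x)=\int_0^xs/c$. The function $g$ is strictly increasing and $g(N)<1$. Its graph has curvature $s'$, so it consists of $N$ arcs with distinct constant curvatures. Define
$$E_t=\{(x,y)\in\Omega:y<g(x)+t\},\qquad t\in S:=[-1,1-g(N)].$$
The outer normal of $E_t$ is $(-s,c)$.

**Step 2: the certificate.** Let $\bar c$ be equal, on each interval $]j-1,j[$, to the mean of $c$ on that interval. Set $\zeta(x)=\int_0^x(c-\bar c)$. This function vanishes at the integers. Since $0\le1-c\le s^2\le\varepsilon$, we have $|\zeta|\le\varepsilon\operatorname{dist}(\cdot,\mathbb Z)\le s$. Define
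$$z(x,y)=\begin{cases}(-s(x),\ c(x)),&|y|\le1,\\ \big(\operatorname{sgn}(y)\zeta(x),\ (2-|y|)c(x)\big),&1<|y|<2.\end{cases}$$
Then $|z|=1$ in the middle band and $|z|<1$ outside it. The function $\eta=\operatorname{div}z$ equals $-s'$ in the middle band and $-\operatorname{sgn}(y)\bar c$ outside it, so it is constant on each pixel.

The component $z_1$ is Lipschitz in $x$ and vanishes for $x\in\{0,N\}$. The component $z_2$ is Lipschitz in $y$ and vanishes for $y=\pm2$. Integrating by parts along horizontal and vertical lines gives
$$\int_\Omega\eta v=-\int_\Omega z\cdot dDv\le\|Dv\|_{TV}\qquad(v\in BV(\Omega)).\tag{7}$$

Equality holds exactly when $Dv$ is carried by the middle band and $Dv=(s,-c)|Dv|$. In that case $D_1v+g'D_2v=0$ and $D_2v\le0$. The curves $y-g(x)=\text{const}$ are connected in $\Omega$, because $g$ is monotone, so $v$ is a nonincreasing function of $y-g(x)$. Only the translates that stay in the middle band can carry $Dv$. The cases of equality in (7) are therefore exactly the functions
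$$v=\text{const}+\int_S\mathbf 1_{E_t}\,d\lambda(t),\tag{8}$$
where $\lambda$ is a finite nonnegative measure.

**Step 3: the measurements.** Let $Q_j=]j-1,j[\times]0,1[$. For $t\in S$,
$$\alpha_j(t):=|E_t\cap Q_j|=\int_{j-1}^j(g(x)+t)_+\,dx .$$
This function vanishes for $t\le-g(j)$, equals $t+\int_{j-1}^jg$ for $t\ge-g(j-1)$, and is strictly convex in between.

For $1\le i\le m-1$, choose numbers $\sigma_{3i-2},\sigma_{3i-1},\sigma_{3i}$, not all zero, such that
$$\sum_j\sigma_j=0,\qquad\sum_j\sigma_j\int_{j-1}^jg=0,$$
where the sums run over these three indices. Set $a_i=\sum_j\sigma_j\mathbf 1_{Q_j}$ and $\beta_i=\sum_j\sigma_j\alpha_j$.

The function $\beta_i$ vanishes outside $U_i=]-g(3i),-g(3i-3)[$. It is not identically zero, because the $\alpha_j$ are strictly convex on disjoint intervals and affine on either side of them. Pick $t_i\in U_i$ with $\beta_i(t_i)\ne0$. Finally, set
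$$a_m=\eta,\qquad u_0=\sum_{i=1}^{m-1}\mathbf 1_{E_{t_i}},\qquad b=Au_0 .$$

Every feasible $v$ satisfies $\int\eta v=\int\eta u_0=\|Du_0\|_{TV}$. By (7), $u_0$ is a solution and every solution has the form (8). The other constraints read $\int\beta_i\,d\lambda=\beta_i(t_i)\ne0$. Thus $\lambda$ charges each of the $m-1$ disjoint intervals $U_i$.

If the solution takes finitely many values, $\lambda$ is a finite sum of at least $m-1$ Dirac masses at distinct points. The jump set then consists of at least $m-1$ disjoint translates of the graph of $g$. The curvature of each translate jumps at $N-1$ points, so at least $(m-1)N=(m-1)n/8$ analytic arcs are needed.

For the last assertion, take $m-1=\lfloor N/3\rfloor$ above and prescribe all the pixel averages of $u_0$. These averages determine the measurements $a_1,\dots,a_m$, and $u_0$ is still feasible. Every solution of the new problem therefore solves the previous one. ∎

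### 3.3 Finite dimensional resolution

*Proof of Proposition 2.* For $r=0$, the boundary of each set in Theorem 1 is contained in a union of $K=\lceil Cn\rceil$ circles or lines. Up to a null set, the set is then a union of components of the complement of these curves in $\Omega$.

Each curve is the zero set of a nonzero polynomial $p_0(x^2+y^2)+p_1x+p_2y+p_3$. Take a cylindrical algebraic decomposition of $\mathbb R^{4K}\times\mathbb R^2$ adapted to these $K$ polynomials and to $\Omega$. For fixed coefficients, each of the components above is a union of fibers of cells.

Let $\xi$ consist of the $4K$ coefficients and an integer labelling a collection of cells. Let $E_\xi$ be the union of the corresponding fibers in $\Omega$. This semialgebraic family contains all the sets of Theorem 1.

The objective in (3) is at least the objective in (1) evaluated at $c+\sum d_k\mathbf 1_{E_{\xi_k}}$. Equality holds for the solution of Theorem 1, by Step 2 of its proof. This proves the first assertion.

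For the second, we use two published results.

- The lengths of the members of a bounded semialgebraic family of curves, and the areas of the members of a bounded semialgebraic family of planar sets, are definable functions of the parameter in the structure $\mathbb R_{\mathrm{an},\exp}$ [7].
- This structure is o-minimal, and the domain of any definable map splits into finitely many analytic cells on which the map is analytic [10].

The entries of $A\mathbf 1_{E_\xi}$ are linear combinations of the areas $|E_\xi\cap T|$. The perimeter $P(E_\xi)$ is the length of $\Omega\cap\partial(\operatorname{int}\overline{E_\xi})$. Hence the objective in (3) is definable, and so is the set of pairs consisting of $b\in B$ and a minimizer for $b$. Definable choice, which holds in every o-minimal expansion of the real field, selects a minimizer as a definable function of $b$. Analytic cell decomposition completes the proof. ∎

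## 4 Conclusion & Outlook

The description of a solution by finitely many knots extends to the isotropic total variation of images, provided that the measurement functions are piecewise polynomial. At most $\overline m$ level lines suffice, each has $O(n)$ knots, and their total number has order $mn$ in the worst case.

Three questions remain open: whether a bound holds without any angle condition, whether a similar description exists for surfaces in dimension three, and whether the program (3) can be solved efficiently.

## References

[1] A. Agrachev, R. Gamkrelidze. Symplectic geometry for optimal control. In *Nonlinear Controllability and Optimal Control*, Dekker, 1990.

[2] L. Ambrosio, N. Fusco, D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford, 2000.

[3] C. Boyer, A. Chambolle, Y. De Castro, V. Duval, F. de Gournay, P. Weiss. On representer theorems and convex regularization. *SIAM J. Optim.* 29, 2019.

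[4] K. Bredies, M. Carioni. Sparsity of solutions for variational inverse problems with finite-dimensional data. *Calc. Var. PDE* 59, 2020.

[5] M. Carioni, L. Del Grande. A general theory for exact sparse representation recovery in convex optimization. arXiv:2311.08072.

[6] A. Chambolle, V. Duval, G. Peyré, C. Poon. Geometric properties of solutions to the total variation denoising problem. *Inverse Problems* 33, 2017.

[7] G. Comte, J.-M. Lion, J.-P. Rolin. Nature log-analytique du volume des sous-analytiques. *Illinois J. Math.* 44, 2000.

[8] Y. De Castro, V. Duval, R. Petit. Towards off-the-grid algorithms for total variation regularized inverse problems. *J. Math. Imaging Vision* 65, 2023.

[9] Y. De Castro, V. Duval, R. Petit. Exact recovery of the support of piecewise constant images via total variation regularization. *Inverse Problems* 40, 2024.

[10] L. van den Dries, C. Miller. On the real exponential field with restricted analytic functions. *Israel J. Math.* 85, 1994.

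[11] V. Duval. *Faces and extreme points of convex sets for the resolution of inverse problems*. Habilitation thesis, 2022.

[12] S. Fisher, J. Jerome. Spline solutions to $L^1$ extremal problems in one and several variables. *J. Approx. Theory* 13, 1975.

[13] A. Flinth, P. Weiss. Exact solutions of infinite dimensional total-variation regularized problems. arXiv:1708.02157.

[14] A. T. Fuller. Study of an optimum non-linear control system. *J. Electronics and Control* 15, 1963.

[15] F. Guichard, F. Malgouyres. Total variation based interpolation. *Proc. EUSIPCO*, 1998.

[16] B. Kawohl, T. Lachand-Robert. Characterization of Cheeger sets for convex subsets of the plane. *Pacific J. Math.* 225, 2006.

[17] M. Łasica, S. Moll, P. Mucha. Total variation denoising in $\ell^1$ anisotropy. *SIAM J. Imaging Sci.* 10, 2017.

[18] F. Maggi. *Sets of Finite Perimeter and Geometric Variational Problems*. Cambridge, 2012.

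[19] J. Mitchell, C. Papadimitriou. The weighted region problem. *J. ACM* 38, 1991.

[20] R. Monneau, G. S. Weiss. An unstable elliptic free boundary problem arising in solid combustion. *Duke Math. J.* 136, 2007.

[21] M. Unser, J. Fageot, J. P. Ward. Splines are universal solutions of linear inverse problems with generalized TV regularization. *SIAM Review* 59, 2017.

[22] R. Verfürth. *A Posteriori Error Estimation Techniques for Finite Element Methods*. Oxford, 2013.
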